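\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries\sffamily Low-rank Methods for Diagonally Constrained SDPs:\\
$\tilde\Theta(\epsilon^{-3/4})$ Rounds of Matrix Products Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burer-Monteiro ADMM and Riemannian methods solve a diagonally constrained semidefinite program by repeatedly multiplying the cost matrix $C\in\R^{n\times n}$ with a thin matrix. We determine, up to logarithmic factors, how many successive products any method of this kind needs in the worst case to reach additive error $\epsilon n\|C\|$. We give a randomized algorithm that needs $\epsilon^{-3/4}\log^{O(1)}(n/\epsilon)$ products for every $C$, each with $\mathrm{poly}(\log n,1/\epsilon)$ columns, and returns a feasible point of rank $O(1/\epsilon)$. Conversely, every randomized algorithm that sees $C$ only through products with $w$ columns needs $\Omega(\epsilon^{-3/4})$ of them, in a dimension that is polynomial in $w/\epsilon$. The best worst-case rate after $k$ thin products is therefore $k^{-4/3}$, and the rate $k^{-2}$ of the Lanczos and Nesterov methods cannot be attained. Both results extend to block-diagonal constraints.
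\end{abstract}

\section{Introduction}
\subsection{Related Work}
This paper concerns the semidefinite program (SDP)
\begin{equation}\label{sdp}
\SDP(C)=\min\{\ip{C}{X}:\ X_{ii}=I_d\text{ for }i\in[q],\ X\succeq0\},\qquad n=qd.
\end{equation}
The case $d=1$ contains the max-cut relaxation \cite{GW95}, and $d=3$ arises in the synchronization of rotations. Large instances are usually solved through the factorization $X=\sigma\sigma^\top$, $\sigma\in\R^{n\times r}$, of Burer and Monteiro \cite{BM03}. Chen and Goulart \cite{CG23} split $\sigma$ into a constrained and a free copy and apply ADMM. One iteration of their method, ADMM-BM, consists of two products of $C$ with an $n\times r$ matrix and some row-wise operations, all of which parallelize. Riemannian gradient steps and the inner steps of trust-region methods have the same form.

We call a product of $C$ with an $n\times w$ matrix a \emph{round} of \emph{width} $w$. The number of rounds is the iteration count of these methods, and it is the part of their cost that parallel hardware does not remove. We ask how small it can be.

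At rank $r$, second-order points are within a fraction $O(1/r)$ of the optimum, relative to the range of the objective \cite{MMMO17}. The guarantees for reaching such points with error $\epsilon n$ allow of order $n/\epsilon^2$ iterations for normalized $C$. This is so for trust regions \cite{MMMO17} and for ADMM-BM with negative curvature steps \cite[Theorem 3]{CG23}. Nearly dimension-free bounds come from matrix exponentials. For $d=1$ and error $\epsilon\sum_{ij}|C_{ij}|$, the method of Arora and Kale \cite{AK07} takes $\tilde O(\epsilon^{-5/2})$ rounds when implemented with Chebyshev polynomials, and Lee and Padmanabhan \cite{LP20} reduce its total work. The solver of Jambulapati and Tian \cite{JT23}, applied to the penalized problem of \cite{LP20}, evaluates $\tilde O(1/\epsilon)$ successive exponentials of degree $\tilde O(\epsilon^{-1/2})$. The resulting $\tilde O(\epsilon^{-3/2})$ is the smallest round count that we can extract from the literature.

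Lower bounds for matrix-vector algorithms are known for eigenvector problems \cite{SER18}, where the Lanczos method needs only $\tilde O(\epsilon^{-1/2})$ rounds. Round lower bounds in convex optimization \cite{Nem94,BJLLS19} use nonlinear oracles that conceal later pieces of the objective, which a product with $C$ does not do. We know of no earlier bound that separates \eqref{sdp} from an eigenvector computation in the number of rounds.

\subsection{Our Contribution}
\begin{enumerate}
\item In Section~\ref{sec:alg} we combine a bilinear decomposition with proximal steps of complex length. In Section~\ref{sec:upper} we prove that this solves \eqref{sdp} to additive accuracy $\epsilon n\|C\|$ in $\tilde O(\epsilon^{-3/4})$ rounds of width $d\cdot\mathrm{poly}(\log n,1/\epsilon)$, for every $C$ and $d$. No genericity assumption or negative curvature step is needed. For max-cut with nonnegative weights, the same bound gives relative error $\epsilon$.
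\item In Section~\ref{sec:lower} we prove that, for $d=1$, every algorithm that sees $C$ only through rounds of width $w$ needs $\Omega(\epsilon^{-3/4})$ rounds in some dimension $n=\mathrm{poly}(w/\epsilon)$. The algorithm may be randomized, may compute without limit between rounds, and may return a matrix of any rank.
\item In Section~\ref{sec:stiefel} we extend the lower bound to every block size.
\end{enumerate}
The lower bound applies to ADMM-BM and to Riemannian methods at ranks up to a small power of $n$. It does not cover the rank $\lceil\sqrt{2n}\rceil$ used in the experiments of \cite{CG23}, nor methods that read the entries of $C$. The upper bound is stated in exact arithmetic and optimizes rounds. We claim no improvement in total work.

Several ingredients are borrowed. A concave reformulation like \eqref{phi} is used in \cite{Nes11,PGS23}, and the final rank reduction follows \cite{BOV10,BKS16}. The summation in Lemma~\ref{lem:regular} is a be-the-leader argument, as in \cite{WA18}. Lemma~\ref{lem:complex} adapts to resolvents the complex interpolation behind the multivariate Golden-Thompson inequality \cite{SBT17}. Complex steps also appear in a recent analysis of Oja's rule \cite{PCA26}, and \cite{Oja26} shows how products with real steps can fail to grow. The lower bound uses truncated likelihood ratios in the spirit of \cite{SER18}, and a simulation related to the block Krylov reduction of \cite{CDLLN23}.

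\subsection{Notation and Preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The map $\bd$ keeps the $d\times d$ diagonal blocks of a matrix and sets the rest to zero. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides powers of $\log(n/\epsilon)$. We use four known facts.

\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$ \cite{Ver18}.
\item[(F2)] If $g\sim N(0,\Sigma)$ with $\Sigma\preceq I_s$, then $\PP(\|g\|^2>t)\le e^{-t/8}$ for $t\ge8s$. The same bound holds for $N\|\Pi_Vu\|^2$ when $\|u\|\le1$ and $V$ is a uniform $s$-dimensional subspace of $\R^N$ \cite{DG03}.
\item[(F3)] Let $g$ be analytic with $|g|\le M$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho>1$. Its interpolant at the points $\cos(\pi j/J)$, $0\le j\le J$, has error at most $4M\varrho^{-J}/(\varrho-1)$ on $[-1,1]$. These points have Lebesgue constant at most $1+\frac2\pi\log(J+1)$ \cite[Theorems 8.2, 15.2]{Tre13}.
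\item[(F4)] Let a function be $\frac12$-strongly convex and $2T$-smooth, with minimizer $x^*$. Run Nesterov's method from $0$ with gradient errors $e_1,e_2,\dots$. Then $\|x_t-x^*\|\le O(\sqrt T)\big(e^{-t/(4\sqrt T)}\|x^*\|+\max_{i\le t}\|e_i\|\big)$. This follows from \cite[Proposition 4]{SLB11}.
\end{itemize}

\section{Bilinear Decomposition \& Proximal Algorithm}\label{sec:alg}
Suppose we are given $P=\mathrm{Diag}(p_1I_d,\dots,p_qI_d)\succ0$ with $-P\preceq C\preceq P$. A feasible $X$ is an \emph{$\epsilon$-solution} if
\[
\ip{C}{X}\le\SDP(C)+\epsilon\tr P .
\]
The choice $P=\|C\|I$ gives the error $\epsilon n\|C\|$. For $d=1$ one may delete zero rows and take $p_i=\sum_j|C_{ij}|$, which gives the error of \cite{LP20}. For max-cut with nonnegative weights this choice has $\tr P\le2|\SDP(C)|$. Note that $P$ commutes with all block-diagonal matrices.

Scale so that $\tr P=1$, and put
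\[
\hat C=P^{-1/2}CP^{-1/2},\qquad H=\sum_{j=0}^{\lceil\log_2(64/\epsilon)\rceil}2^{-j-1}\hat C^j .
\]
Summing the series shows that $I/4\preceq H\preceq I$ and $\|H^{-1}-(2I-\hat C)\|\le\epsilon/16$. For feasible $X$, the number $v(X)=\ip{H^{-1}}{P^{1/2}XP^{1/2}}$ is thus within $\epsilon/16$ of $2-\ip CX$. Let $v^*\in[1,4]$ be its maximum. Every feasible $X$ with $v(X)\ge v^*-\epsilon/2$ is an $\epsilon$-solution.

For $r\ge d$ let $\mathcal M=\{\tilde\sigma\in\R^{n\times r}:\bd(\tilde\sigma\tilde\sigma^\top)=I\}$. The projection $\mathrm{Proj}_{\mathcal M}$ replaces each $d\times r$ block by a polar factor. As in \cite{CG23}, we couple a constrained factor $\tilde\sigma\in\mathcal M$ to a free factor $\sigma$, here through
\[
2\ip{P^{1/2}\tilde\sigma}{\sigma}-\ip{\sigma}{H\sigma}.
\]
The maximum over $\sigma$ is $v(\tilde\sigma\tilde\sigma^\top)$. The maximum over $\tilde\sigma$ is attained at $\mathrm{Proj}_{\mathcal M}(\sigma)$ and equals $\Phi(\sigma\sigma^\top)$, where
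\begin{equation}\label{phi}
\Phi(Z)=2\tr(P\bd Z)^{1/2}-\ip HZ .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $W,Q\succ0$ be block-diagonal and let $Z\succeq0$.
\begin{enumerate}
\item[(a)] If $\tilde\sigma=\mathrm{Proj}_{\mathcal M}(\sigma)$, then $\Phi(\sigma\sigma^\top)\le v(\tilde\sigma\tilde\sigma^\top)$. In particular $\Phi(Z)\le v^*$.
\item[(b)] If $W\preceq H+tI$ with $t\ge0$, then $\tr PW^{-1}\ge v^*-16t$.
\item[(c)] For a scalar $A\ge0$, $2\tr(APQ)^{1/2}\le A\tr PW^{-1}+\ip WQ$, with equality if $W=(AP)^{1/2}Q^{-1/2}$.
\item[(d)] If $\Phi(Z)\ge0$ and $\sigma$ has $r$ independent $N(0,Z/r)$ columns, then $\E\Phi(\sigma\sigma^\top)\ge\Phi(Z)-8(d+1)/r$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:basic}]
Part (a) follows from the two maximizations above. In (b) we have $W\preceq(1+4t)H$, so $H^{-1}\preceq(1+4t)W^{-1}$ and $v^*\le(1+4t)\tr PW^{-1}$. For (c), expand $\|(AP)^{1/2}W^{-1/2}-W^{1/2}Q^{1/2}\|_F^2$.

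For (d), the $i$-th block of $\sigma$ has the law of $Z_{ii}^{1/2}\Xi$, where $\Xi\in\R^{d\times r}$ has independent $N(0,1/r)$ entries. With $S=\Xi\Xi^\top$, its nuclear norm is at least $\tr Z_{ii}^{1/2}S^{1/2}$. Since $\sqrt s\ge(3s-s^2)/2$ and $\E S^2=(1+\frac{d+1}r)I$, we have $\E S^{1/2}\succeq(1-\frac{d+1}{2r})I$. The loss in $\Phi$ is therefore at most $\frac{d+1}r\tr(P\bd Z)^{1/2}\le\frac{d+1}r\sqrt{\tr Z}$. Finally, $0\le\Phi(Z)\le2\sqrt{\tr Z}-\frac14\tr Z$ gives $\sqrt{\tr Z}\le8$.
\end{proof}

Let $\lambda=\lceil\gamma\log(4n/\epsilon)\rceil$ for a large absolute constant $\gamma$, and set
\begin{gather*}
\mu=\frac1{4(1+\lambda^2)},\quad \tau=\frac{8\lambda}\mu,\quad \alpha=\frac{\mu}{32\tau^2},\quad T=\Big\lceil\frac{\lambda}{\sqrt{\alpha\epsilon}}\Big\rceil,\quad A_k=\alpha k^2,\quad a_k=A_k-A_{k-1},\\
J=\lambda(T+\lambda+2),\quad \mathcal Z=\{1+\mathrm i\lambda\cos(\pi j/J):0\le j\le J\},\quad \nu=\frac1{nT(J+1)} .
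\end{gather*}
Algorithm~\ref{alg} keeps one free factor $\omega_z$ for each complex step length $z\in\mathcal Z$. We first describe it with wide factors. Section~\ref{sec:proof1} shows that only thin sketches of them need to be stored.

\begin{algorithm}[H]
\caption{Proximal Burer-Monteiro algorithm with complex steps}\label{alg}
\begin{algorithmic}[1]
\State Initialization: $Q_0=\alpha P$, and $\omega_z^0$ has no columns.
\For{$k=1,\dots,T$}
\State $b_z\gets[\,\omega_z^{k-1},\ \sqrt\nu I_n\,]$ for $z\in\mathcal Z$
\State Choose a block-diagonal $\Gamma_k\succeq0$ and matrices $R_{k,z}$ so that \eqref{tol} holds
\State $Q_k\gets Q_{k-1}+a_k\Gamma_k$,\quad $W_k\gets(A_kP)^{1/2}Q_k^{-1/2}$,\quad $M_k\gets a_k(H-W_k)$
\State $\omega_z^k\gets R_{k,z}b_z$ for $z\in\mathcal Z$
\EndFor
\State Draw $\sigma$ with $r=\lceil640(d+1)/\epsilon\rceil$ independent $N(0,\bar Z_T/r)$ columns
\State Return $\tilde\sigma=\mathrm{Proj}_{\mathcal M}(\sigma)$
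\end{algorithmic}
\end{algorithm}

Here $Z_k=\re\sum_z\omega_z^k(\omega_z^k)^*$ and $\bar Z_k=(Q_0+\sum_{j\le k}a_jZ_j)/A_k$. The tolerances are
\begin{equation}\label{tol}
\|\Gamma_k-\bd Z_k\|_*\le T^{-4},\qquad \|R_{k,z}-(I+zM_k)^{-1}\|\le\eta:=\nu T^{-5}.
\end{equation}
The step is implicit, because $Z_k$ depends on $\Gamma_k$. We call step $k$ \emph{regular} if
\[
\tr Z_{k-1}\le\lambda^2\quad\text{and}\quad a_k(\hat W_k-H)\preceq\mu I,\qquad\text{where }\hat W_k=(A_kP)^{1/2}Q_{k-1}^{-1/2}.
\]
The square root is operator monotone, so $W_k\preceq\hat W_k$ for any choice of $\Gamma_k\succeq0$. In a regular step we therefore have
\begin{equation}\label{regbounds}
-\mu I\preceq M_k\preceq TI,\qquad \|a_kW_k\|\le T,\qquad \textstyle\sum_z\|b_z\|_F^2=\tr Z_{k-1}+1/T\le2\lambda^2 .
\end{equation}

\section{Convergence of the Objective Value}\label{sec:upper}
\begin{theorem}\label{thm:upper}
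Let $-P\preceq C\preceq P$ and $0<\epsilon\le1/2$. Algorithm~\ref{alg} can be implemented, in exact arithmetic, with $\epsilon^{-3/4}\lambda^{O(1)}$ rounds of width $d(\lambda/\epsilon)^{O(1)}$, where $\lambda=O(\log(n/\epsilon))$. It returns $\tilde\sigma\in\mathcal M$ with $O(d/\epsilon)$ columns, and $\tilde\sigma\tilde\sigma^\top$ is an $\epsilon$-solution with probability at least $9/10$.
\end{theorem}

The proof has three parts. Lemma~\ref{lem:complex} turns boundedness of the factors into approximate dual feasibility. Lemma~\ref{lem:regular} deduces that the error after $k$ steps is $\tilde O(k^{-2})$ and that all steps are regular. Lemma~\ref{lem:step} carries out a regular step in $\tilde O(\sqrt T)$ rounds. The exponent $3/4$ comes from $T\sqrt T$ with $T=\tilde O(\epsilon^{-1/2})$.

\subsection{Part I: Products of resolvents}
\begin{lemma}\label{lem:complex}
Let $M_1,\dots,M_t\succeq-I/4$ be real symmetric, with $t\le T$. If
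\[
\|(I+zM_t)^{-1}\cdots(I+zM_1)^{-1}\|\le B\qquad\text{for all }z\in\mathcal Z,
\]
then $\sum_jM_j\succeq-\big(\log(JB+1)+\pi Te^{-\lambda}\big)I$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:complex}]
Fix a real unit vector $u$ and let $f(z)=u^\top(I+zM_t)^{-1}\cdots(I+zM_1)^{-1}u$. This function is analytic near the strip $0\le\re z\le2$ and bounded by $2^T$ on it. Also $f(0)=1$ and $f'(0)=-\sum_ju^\top M_ju$.

Apply (F3) to $s\mapsto f(1+\mathrm i\lambda s)$ with $\varrho=1+1/\lambda$. Since $\varrho^\lambda\ge2$, the interpolation error is at most $4\lambda2^T\varrho^{-J}\le1$. Hence $|f(1+\mathrm iy)|\le JB+1$ for $|y|\le\lambda$. We claim that, for $0\le x\le1$ and $|y|\le\lambda$,
\begin{equation}\label{major}
\log|f(x+\mathrm iy)|\le x\log(JB+1)+T\sin\frac{\pi x}2\cdot\frac{\cosh(\pi y/2)}{\cosh(\pi\lambda/2)} .
\end{equation}
The left side is subharmonic and the right side is harmonic, so it suffices to check the boundary. The side $x=1$ was just treated. On $x=0$, each resolvent has norm at most $1$. On $|y|=\lambda$ we have $|1+zs|\ge|y|/|z|$ for all real $s$, so $\log|f|\le\frac T2\log(1+x^2/\lambda^2)\le T\sin(\pi x/2)$.

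Now put $y=0$ in \eqref{major}, divide by $x$, and let $x\downarrow0$.
\end{proof}

\subsection{Part II: Decay of the error and regularity}
\begin{lemma}\label{lem:regular}
Step $1$ is regular. If steps $1,\dots,k$ are regular and satisfy \eqref{tol}, then
\begin{equation}\label{energy}
A_k\big(v^*-\Phi(\bar Z_k)\big)+\tfrac12\tr Z_k\le17\lambda,
\end{equation}
and step $k+1$ is regular if $k<T$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:regular}]
\textbf{Dual feasibility.} By \eqref{regbounds}, $\|R_{j,z}\|\le2$ and $\tr Z_j\le8\lambda^2\le T$ for $j\le k$. The matrix $\sqrt\nu R_{j,z}\cdots R_{i,z}$ is a submatrix of $\omega_z^j$. So every such product of $R$'s has norm at most $B=(T/\nu)^{1/2}$. Let $B'\ge1$ be the largest norm of the corresponding products of exact resolvents, including the empty product. Exchanging one factor at a time gives $B'\le B+T\eta BB'$, so $B'\le2B$.

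The numbers $B,J,T$ are at most $(n\lambda/\epsilon)^{O(1)}$. For large $\gamma$, Lemma~\ref{lem:complex} therefore gives
\begin{equation}\label{window}
\sum_{l=i}^ja_l(W_l-H)\preceq\lambda I\qquad(1\le i\le j\le k).
\end{equation}
By convexity of $W\mapsto\tr PW^{-1}$ and Lemma~\ref{lem:basic}(b),
\begin{equation}\label{dual}
\sum_{j\le k}a_j\tr PW_j^{-1}\ge A_kv^*-16\lambda .
\end{equation}

\textbf{Change of the norm.} If $b_z=(I+zM_j)x$, then $\re z=1$ gives
\[
\|b_z\|_F^2=\ip{x}{(I+2M_j)x}+|z|^2\|M_jx\|_F^2\ge\ip{x}{(I+2M_j)x}.
\]
Replacing $x$ by $\omega_z^j$ changes the right side by at most $12T\eta\|b_z\|_F^2$. Summing over $z$ yields $\tr Z_j+2\ip{M_j}{Z_j}\le\tr Z_{j-1}+2/T$. Hence
\begin{equation}\label{mass}
\sum_{j\le k}a_j\ip{W_j-H}{Z_j}\ge\tfrac12\tr Z_k-1 .
\end{equation}

\textbf{Change of the objective.} Let $F_j=2\tr(A_jPQ_j)^{1/2}$, so that $F_0=0$. Apply Lemma~\ref{lem:basic}(c) with $W=W_j$ to $F_j$, where it is an equality, and to $F_{j-1}$. With \eqref{tol} and \eqref{regbounds} this gives
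\[
F_j-F_{j-1}\ge a_j\tr PW_j^{-1}+a_j\ip{W_j}{\Gamma_j}\ge a_j\tr PW_j^{-1}+a_j\ip{W_j}{Z_j}-T^{-3}.
\]
Summing and using \eqref{dual} and \eqref{mass},
\begin{equation}\label{Fk}
F_k-\sum_{j\le k}a_j\ip H{Z_j}\ge A_kv^*-16\lambda+\tfrac12\tr Z_k-2 .
\end{equation}
By \eqref{tol}, $Q_k\preceq A_k\bd\bar Z_k+E$ for a block-diagonal $E\succeq0$ with $\tr E\le A_kT^{-4}$. The function $S\mapsto\tr S^{1/2}$ is monotone and subadditive. Moreover $2\tr(A_kPE)^{1/2}\le2\sqrt{A_k\tr E}\le2\alpha$ and $\ip H{Q_0}\le\alpha$. The left side of \eqref{Fk} is thus at most $A_k\Phi(\bar Z_k)+3\alpha$, which proves \eqref{energy}.

\textbf{Regularity of step $t=k+1$.} Lemma~\ref{lem:basic}(a) and \eqref{energy} give $\tr Z_k\le34\lambda\le\lambda^2$. If $t\le4\tau$, then $Q_{t-1}\succeq\alpha P$ gives $a_t\hat W_t\preceq2\alpha t^2I\preceq\mu I$. This also covers $t=1$.

Let $t>4\tau$. Since $Q_j$ increases with $j$, we have $W_j\succeq(1-\tau/t)\hat W_t$ for $t-\tau\le j<t$. The weights $a_j$ of these steps sum to $\alpha\tau(2t-\tau-2)\ge\alpha\tau t$. So \eqref{window} gives $(1-\tau/t)\hat W_t\preceq H+\frac\lambda{\alpha\tau t}I$, and
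\[
a_t(\hat W_t-H)\preceq2\alpha t\Big(\frac{2\tau}t+\frac{2\lambda}{\alpha\tau t}\Big)I=\Big(4\alpha\tau+\frac{4\lambda}\tau\Big)I\preceq\mu I.\qedhere
\]
\end{proof}

\subsection{Part III: Cost of a regular step}
Consider tuples $x=(x_z)_{z\in\mathcal Z}$ of complex matrices as a real Euclidean space, with the Frobenius norm. Put $\Gamma(x)=\bd\re\sum_zx_zx_z^*$. A \emph{linear operation} forms a linear combination of two tuples, with coefficients that may depend on $z$, or multiplies a tuple on the left by $H$ or by a known block-diagonal matrix. A \emph{measurement} of $x$ returns a block-diagonal $\hat\Gamma$ with $(1-\zeta)\Gamma(x)\preceq\hat\Gamma\preceq(1+\zeta)\Gamma(x)$.

\begin{lemma}\label{lem:step}
For a suitable $\zeta=T^{-O(1)}$, a regular step can be carried out to the tolerances \eqref{tol} with $\sqrt T\lambda^{O(1)}$ linear operations and measurements.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:step}]
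Write $W(\Gamma)=(A_kP)^{1/2}(Q_{k-1}+a_k\Gamma)^{-1/2}$ and
\[
\chi(x)=\tr\big(A_kP(Q_{k-1}+a_k\Gamma(x))\big)^{1/2},\qquad \psi(x)=\tfrac{a_k}2\ip x{Hx}-\chi(x).
\]
Then $\nabla\psi(x)=a_k\big(H-W(\Gamma(x))\big)x$. An exact step solves
\begin{equation}\label{implicit}
x_z+z(\nabla\psi(x))_z=b_z\qquad(z\in\mathcal Z).
\end{equation}
The function $\chi$ is a sum of nuclear norms of affine functions of $x$, so it is convex. By Lemma~\ref{lem:basic}(c),
\[
2\chi(x)=\min_{0\prec W\preceq\hat W_k}\ A_k\tr PW^{-1}+\ip W{Q_{k-1}}+a_k\ip x{Wx},
\]
where $W$ is block-diagonal. So $\frac{a_k}2\ip x{\hat W_kx}-\chi(x)$ is a maximum of convex functions. Regularity now gives $-\mu I\preceq\nabla^2\psi\preceq TI$. Hence $\prox_\psi(c)=\arg\min_x\{\psi(x)+\frac12\|x-c\|_F^2\}$ is well defined and $(1-\mu)^{-1}$-Lipschitz, and it vanishes at $0$.

Equation \eqref{implicit} is the fixed-point equation of
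\[
x\longmapsto\prox_\psi\Big(\big((1-1/z)x_z+b_z/z\big)_{z\in\mathcal Z}\Big).
\]
Since $|1-1/z|^2=1-|z|^{-2}\le1-4\mu$, this map contracts by the factor $(1-2\mu)/(1-\mu)\le1-\mu$. Its fixed point satisfies $\|x^\star\|_F\le2\|b\|_F\le3\lambda$, by \eqref{regbounds} with $\Gamma_k=\Gamma(x^\star)$.

By operator monotonicity, using a measurement in place of $\Gamma(x)$ gives $\nabla\psi(x)$ with error at most $\zeta T\|x\|_F$. Compute $x'=\prox_\psi(c)$ by Nesterov's method with these gradients. By (F4) and induction, all query points have norm $O(\sqrt T)\|x'\|_F$ once $\zeta\le T^{-2}$. After $O(\sqrt T\log(1/\zeta))$ iterations the error is $O(\zeta T^2)\|x'\|_F$. Therefore $O(\mu^{-1}\log(1/\zeta))$ inexact fixed-point iterations from $0$ give $\tilde x$ with $\|\tilde x-x^\star\|_F\le\zeta T^{O(1)}$.

Let $\Gamma_k$ be a measurement of $\tilde x$. Then $M_k\tilde x$ is within $\zeta T^{O(1)}$ of $\nabla\psi(x^\star)$. Since $\|(I+zM_k)^{-1}\|\le2$, the tuple $((I+zM_k)^{-1}b_z)_z$ is within $\zeta T^{O(1)}$ of $\tilde x$.

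The function $s\mapsto(1+zs)^{-1}$ is bounded by $2|z|$ on $\re s\ge-2\mu$. By (F3), a polynomial of degree $O(\sqrt{T/\mu}\log(1/\eta))$ approximates it within $\eta$ on $[-\mu,T]$. Let $R_{k,z}$ be this polynomial in $M_k$. Finally, $\|\Gamma(x)-\Gamma(x')\|_*\le(\|x\|_F+\|x'\|_F)\|x-x'\|_F$ gives
\[
\|\Gamma_k-\bd Z_k\|_*\le\zeta T^{O(1)}+O(\lambda^2\eta)\le T^{-4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proof1}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Pad all wide matrices with zeros to $nT$ columns. Draw a real standard Gaussian matrix $G$ with $nT$ rows, and store only $x_zG$ in place of $x_z$. Linear operations act on these sketches directly. Line 3 adds $\sqrt\nu$ times a block of rows of $G$.

Reserve a separate group $G'$ of $s=O(\zeta^{-2}(d+\lambda))$ columns of $G$ for each measurement, and answer the measurement by $\Gamma(xG')/s$. The wide tuple $x$ is determined by earlier measurements, so it is independent of $G'$. Apply (F1) to the row spaces of the real and imaginary parts of each block of each $x_z$. By a union bound, all measurements are valid with probability at least $19/20$.

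In that case, Lemmas \ref{lem:regular} and \ref{lem:step} show by induction that all steps are regular, and
\[
v^*-\Phi(\bar Z_T)\le17\lambda/A_T\le17\epsilon/\lambda\le\epsilon/80 .
\]

If $g_z,g_z'$ are unused columns of $G$, then $\sum_z\re(\omega_z^k(g_z+\mathrm ig_z'))$ has law $N(0,Z_k)$. So $2rT(J+1)$ further columns let us draw $\sigma$ in line 7. By Lemma~\ref{lem:basic}(a) and (d), the nonnegative variable $v^*-v(\tilde\sigma\tilde\sigma^\top)$ then has conditional mean at most $\epsilon/40$. It exceeds $\epsilon/2$ with probability at most $1/20$.

There are $T^{3/2}\lambda^{O(1)}$ operations, and a product with $H$ takes $O(\lambda)$ rounds. All $z$ and all columns of $G$ are treated in the same round. Since $T=\epsilon^{-1/2}\lambda^{O(1)}$, the bounds on rounds and width follow.
\end{proof}

Between rounds, the algorithm acts on each block of rows separately. For $d=1$, it therefore has parallel depth $\tilde O(\epsilon^{-3/4})$ and work $(\mathrm{nnz}(C)+n)(\lambda/\epsilon)^{O(1)}$, counting real operations, square roots and Gaussian samples. Scalar coefficients depend only on $n$ and $\epsilon$ and are precomputed.

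\section{Lower Bound on the Number of Rounds}\label{sec:lower}
In this section $d=1$ and $P=I$. An algorithm learns about $C$ only through its rounds and is otherwise unrestricted. The notation is independent of Sections \ref{sec:alg} and \ref{sec:upper}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. For all $0<\epsilon\le c_0$ and integers $w\ge1$, there are $n\le(w/\epsilon)^{c_1}$ and a random symmetric $n\times n$ matrix $C$ with $\|C\|=1$, such that every randomized algorithm with at most $c_0\epsilon^{-3/4}$ rounds of width $w$ returns an $\epsilon$-solution with probability at most $1/10$.
\end{theorem}

The instance is a chain of hidden subspaces $V_0,V_1,\dots$, and the diagonal constraints force a good solution to use all of them. Knowing $V_{j-1}$ reveals a sign pattern, and the pattern reveals a subspace $E_j\supseteq V_j$. At $\ell^2$ nodes, called locks, $E_j$ consists mostly of decoys. The penalty that distinguishes $V_j$ from the decoys sits at the end of a path of length $\ell$. The locks must therefore be opened in order, at a cost of $\ell$ rounds each, and the required accuracy is $\epsilon\asymp\ell^{-4}$.

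Part I constructs the instance. Part II replaces rounds by a query game. Parts III and IV show that the last subspace stays hidden in that game.

\subsection{Part I: The hard instance}
Let $\ell$ be a large integer and $\gamma$ a large absolute integer constant. Set
\begin{gather*}
L=\ell^2,\quad R=\max\{w,\ell^4\},\quad \Lambda=R^\gamma,\quad \theta=1/8,\\
h=R^4,\quad \kappa=R^{-4},\quad D=\Lambda^{20},\quad m=D/\kappa .
\end{gather*}
We write $a\lesssim b$ for $a\le R^{O(1)}b$, where the exponent does not depend on $\gamma$. We fix $\gamma$ first and then take $\ell$ large. The symbol $o(1)$ refers to $\ell\to\infty$, uniformly in $w$. Random choices are independent unless stated otherwise.

\paragraph{Nodes.} Each node $j=0,\dots,2L$ has subspaces $V_j\subseteq E_j\subset\R^D$ with $\dim V_j=h$. An even node is a \emph{buffer}, and there $V_j=E_j$ is uniform. An odd node is a \emph{lock}. There we draw uniform subspaces $K_j$ and $N_j$ of dimensions $\kappa D$ and $\Lambda^{14}$, and a standard Gaussian $G_j\in\R^{D\times h}$, and set
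\[
F_j=(\Pi_{K_j}+\kappa\Pi_{K_j}^\perp)G_j,\qquad V_j=\mathrm{range}\,F_j,\qquad E_j=V_j+N_j .
\]
A lock also has Haar orthogonal matrices $O_{j,1},\dots,O_{j,\ell}$ of size $D$. Put $O_{j,0}=I$.

\paragraph{Links.} Link $j\in[2L]$ joins nodes $j-1$ and $j$. It has a uniform diagonal sign matrix $S_j\in\R^{m\times m}$ and matrices $A_j,B_j\in\R^{m\times D}$. Given the subspaces and signs, all rows are independent, and the $i$-th rows of $A_j$ and $B_j$ have laws
\[
N\big(0,I+\theta(S_j)_{ii}\Pi_{V_{j-1}}\big)\qquad\text{and}\qquad N\big(0,I-\theta(S_j)_{ii}\Pi_{E_j}\big).
\]

\paragraph{Objective.} A factor $\sigma$, with any number of columns, has the following blocks of rows:
\begin{itemize}
\item a block $\sqrt D\,\xi_j$ with $D$ rows for each node;
\item blocks $\sqrt D\,\xi_{j,s}$, $s\in[\ell]$, with $D$ rows each for each lock, where we also put $\xi_{j,0}=\xi_j$;
\item two blocks $\sqrt{m/2}\,(a_j+b_j)$ and $\sqrt{m/2}\,(a_j-b_j)$ with $m$ rows each for each link.
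\end{itemize}
With $\tau=c_2/L$ for a small absolute constant $c_2$, define
\begin{align*}
e_j&=\|a_j-A_j\xi_{j-1}/\sqrt m\|_F^2+\|b_j-B_j\xi_j/\sqrt m\|_F^2,\\
f_j&=\frac1\ell\Big(\sum_{s=1}^\ell\|O_{j,s}^\top\xi_{j,s}-O_{j,s-1}^\top\xi_{j,s-1}\|_F^2+\|\Pi_{K_j}^\perp O_{j,\ell}^\top\xi_{j,\ell}\|_F^2\Big),\\
\mathcal E(\sigma)&=\sum_{\text{links}}e_j+\sum_{\text{locks}}f_j-\tau\|\Pi_{V_0}\xi_0\|_F^2=:\ip{C_0}{\sigma\sigma^\top}.
\end{align*}
Let $P_0$ be diagonal, with entries $1/D$, $1/(\ell D)$ and $1/m$ on the three kinds of rows. Then $\tr P_0\le8L$.

By (F1), applied separately to the rows of each sign in the first two lines, the following hold for all $j$ with probability $1-o(1)$, for some $\delta=O(\sqrt\kappa)=O(R^{-2})$:
\begin{equation}\label{good}
\begin{gathered}
\|A_j\|,\|B_j\|\le2\sqrt m,\qquad |\tr S_j|\le\delta m,\\
\|A_j^\top S_jA_j/m-\theta\Pi_{V_{j-1}}\|\le\delta,\qquad \|B_j^\top S_jB_j/m+\theta\Pi_{E_j}\|\le\delta,\\
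\|\Pi_{K_j}^\perp\Pi_{V_j}\|\le\delta,\qquad \|\Pi_{K_j}\Pi_{N_j}\|\le\delta,\qquad F_j^\top F_j\succeq\tfrac14\kappa DI\quad\text{(locks)}.
\end{gathered}
\end{equation}
These bounds imply $-20P_0\preceq C_0\preceq20P_0$ and $\|\Pi_{V_j}\Pi_{N_j}\|\le2\delta$. The latter gives
\begin{equation}\label{sumproj}
\Pi_{E_j}\preceq(1+4\delta)(\Pi_{V_j}+\Pi_{N_j}).
\end{equation}

\begin{lemma}\label{lem:chain}
There is an event $\Omega$ of probability $1-o(1)$ on which \eqref{good} and the following statement hold. If $\sigma$ has unit rows and is within $\tau/4$ of the minimum of $\mathcal E$ over such factors, then $\|\Pi_{V_{2L}}\xi_{2L}\|_F^2\ge1/4$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:chain}]
We first bound the minimum. Give each node its own $h$ columns, and let $\sqrt h\,\xi_j$ be an orthonormal basis of $V_j$ placed in those columns. Set $\xi_{j,s}=O_{j,s}\xi_j$, and choose $a_j,b_j$ so that $e_j=0$. Then $\mathcal E\le-\tau+L\delta^2$.

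Every row of this $\sigma$ has squared norm of mean $1$ and variance $O(1/h)$. For node and path rows this holds because $V_j$ is uniform. For link rows it holds because $a_j$ and $b_j$ occupy different columns and the variances $1\pm\theta(S_j)_{ii}$ average to $1$. By Markov's inequality, $\sum_i(P_0)_{ii}(\|\sigma_i\|-1)^2\le LR^{-3}$ with probability $1-o(1)$. Normalizing the rows then changes $\mathcal E$ by $O(LR^{-3/2})=o(\tau)$. So the minimum is at most $-3\tau/4$.

Now let $\sigma$ have unit rows and $\mathcal E(\sigma)\le-\tau/2$. Put $y_j=\|\Pi_{V_j}\xi_j\|_F^2$, and note that $\|\xi_j\|_F=1$. Then $y_0\ge1/2$ and $\sum e_j+\sum f_j\le\tau$. The squared norms of the $i$-th rows of $a_j$ and $b_j$ add up to $2/m$. Hence $\ip{a_j}{S_ja_j}+\ip{b_j}{S_jb_j}=2\tr S_j/m$, and \eqref{good} gives
\[
y_{j-1}\le\|\Pi_{E_j}\xi_j\|_F^2+O(\sqrt{e_j}+\delta).
\]
At a buffer, the first term on the right is $y_j$. At a lock, it is at most $y_j+2\|\Pi_{K_j}^\perp\xi_j\|_F^2+O(\delta)$ by \eqref{good} and \eqref{sumproj}. Cauchy-Schwarz along the path gives $\|\Pi_{K_j}^\perp\xi_j\|_F^2\le\ell(\ell+1)f_j\le2Lf_j$. Summing over $j$,
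\[
y_{2L}\ge\tfrac12-O\big(\sqrt{L\tau}+L\tau+L\delta\big)\ge\tfrac14
\]
if $c_2$ is small.
\end{proof}

\subsection{Part II: From rounds to batches}
In the following \emph{game}, a player is given $V_0$. At any time, the player may ask for a product $Yu$ (a right query) or $Y^\top x$ (a left query), where $Y$ is any $A_j$ or $B_j$. The projectors $\Pi_{K_j}$ are available only in \emph{batches}. In a batch, the player submits a list of vectors $u$ for each lock $j$ and then receives all the products $\Pi_{K_j}u$.

\begin{lemma}\label{lem:batch}
An algorithm that makes $k\le(L-1)\ell$ rounds of width $w$ with $C_0$ can be simulated by a player that uses at most $L-1$ batches and fewer than $Q:=R^3$ query vectors in total. The simulation preserves the joint law of the output, the subspaces and the links.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:batch}]
The link terms cost four queries per link and column. Fix a lock and drop its index. Its term requires $O_{s'}O_s^\top\xi_s$ for $|s-s'|=1$, and $O_\ell\Pi_KO_\ell^\top\xi_\ell$, where the $\xi_s$ are the blocks of a submitted column.

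The player draws a pool of $\ell kw$ standard Gaussian vectors and submits it as the first batch. After every $\ell$ rounds, if further rounds follow, it submits the new blocks $\xi_0$ as a batch.

For $s\ge1$ the player samples $O_s$ lazily, keeping only its restriction to a subspace $\mathcal W_s$. The image of a new unit vector orthogonal to $\mathcal W_s$ is drawn uniformly from the unit sphere of $(O_s\mathcal W_s)^\perp$. The preimage of a new unit vector orthogonal to $O_s\mathcal W_s$ is the normalized projection of the next unused pool vector onto $\mathcal W_s^\perp$. An unused pool vector has not affected anything shown to the algorithm, so this reproduces the Haar law.

Let $\mathcal U_t$ be the span of all $u$ and $\Pi_Ku$, where $u$ is in the pool or is a block $\xi_0$ from a round up to $t$. This space is invariant under $\Pi_K$. We claim that $\mathcal W_s\subseteq\mathcal U_{t-s+1}$ after round $t$. In round $t$, first evaluate all the vectors $O_s^\top\xi_s$. By induction they lie in $\mathcal U_{t-s}$. Applying $O_{s\pm1}$ to them, or $O_\ell\Pi_K$ when $s=\ell$, preserves the claim.

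In round $t$, the projector $\Pi_K$ is therefore needed only on $\mathcal U_{t-\ell}$, where it is known from earlier batches. The number of queries is $O(L\ell kw)=O(\ell^6w)$, which is less than $R^3$.
\end{proof}

\subsection{Part III: Two changes of measure}
We may assume that the right queries to each matrix $Y$ are orthonormal, and likewise the left queries. Let $\mathsf U$ and $\mathsf X$ have the earlier right and left queries as columns. The new information in a right query $u$ is $g=(I-\mathsf{XX}^\top)Yu$, and in a left query $x$ it is $v=(I-\mathsf{UU}^\top)Y^\top x$. If $Y$ is standard Gaussian, then $g$ and $v$ are, given the past, centered Gaussian vectors with covariance at most $I$.

The \emph{record} is the list of answered queries and their answers. Its \emph{correlation} with a sign matrix $S$ is the largest of the numbers
\[
|\tr S|/m,\qquad |g^\top Sg'|/m,\qquad |x^\top Sg|/\sqrt m,
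\]
over all $g,g'$ and left queries $x$ in the record. It is at most $4$ if all $\|g\|\le2\sqrt m$.

\begin{lemma}\label{lem:lr}
Let $Y$ have $m$ independent rows $N(0,I+\theta S_{ii}\Pi)$, where $\Pi$ is an orthogonal projector of rank $s$. Consider a procedure that makes at most $Q$ queries to $Y$. Let $\PP_0$ refer to the experiment in which $Y$ is standard Gaussian instead.
\begin{enumerate}
\item[(a)] The procedure may depend on $S$ and $\Pi$. Let $\mathcal F$ be an event determined by the record, on which the correlation is at most $\rho\le8$ and every right query in the record has $\|\Pi u\|^2\le\beta$. Then
\[
\PP(\mathcal F)\le\exp\big(O(Q^3)(s+m\beta(\beta+\rho))\big)\,\PP_0(\mathcal F)^{1/2}.
\]
\item[(b)] Suppose that $S$ is uniform and the procedure does not depend on it. Under $\PP_0$, the probability that all $\|g\|\le2\sqrt m$ and the correlation exceeds $\rho$ is at most $O(Q^2)\exp(-cm\rho^2/\log m)$, for an absolute $c>0$.
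\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:lr}]
(a) The covariance of $Y$ is $I+\Delta$, where $\Delta=\theta S\otimes\Pi$. With the final $\mathsf U$ and $\mathsf X$, put $\mathcal P_1=I\otimes\mathsf{UU}^\top$, $\mathcal P_2=\mathsf{XX}^\top\otimes(I-\mathsf{UU}^\top)$ and $\mathcal P=\mathcal P_1+\mathcal P_2$. The record determines
\[
y=\mathcal PY=\sum gu^\top+\sum xv^\top .
\]
Under $\PP_0$, given the record, $(I-\mathcal P)Y$ is standard Gaussian on the range of $I-\mathcal P$. So the likelihood ratio $\mathcal L$ of the record is the ratio of the two marginal Gaussian densities on the range of $\mathcal P$, evaluated at $y$. For $|t|\le1/2$ we have $1-(1+t)^{-1}\le t$ and $\log(1+t)\ge t-t^2$. Therefore
\[
2\log\mathcal L\le\ip y{\Delta y}-\tr\mathcal P\Delta+\|\mathcal P\Delta\mathcal P\|_F^2 .
\]
Put $\Theta=\sum\|\Pi v\|^2$. On $\mathcal F$,
\begin{align*}
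|\tr\mathcal P\Delta|&\le Qm\beta\rho+Qs,\\
\|\mathcal P\Delta\mathcal P\|_F^2&\le\|\mathcal P_1\Delta\mathcal P_1\|_F^2+2\|\Delta\mathcal P_2\|_F^2\le Q^2m\beta^2+2Qs,\\
\ip y{\Delta y}/\theta&\le Q^2m\beta\rho+2Q\rho\sqrt{m\beta}\sqrt{Q\Theta}+\Theta\le9Q^3m\beta\rho+2\Theta .
\end{align*}
Thus $\mathcal L\le\exp\big(O(Q^3)(s+m\beta(\beta+\rho))\big)e^{\Theta/8}$ on $\mathcal F$. Conditioning on one query at a time gives $\E_0e^{\Theta/4}\le2^{Qs/2}$. Cauchy-Schwarz completes the proof.

(b) Given the past, the distance from $g$ to the cube $[-2\sqrt{\log m},2\sqrt{\log m}]^m$ has mean at most $1$. It is a $1$-Lipschitz function of $g$, so it exceeds $1+t$ with probability at most $e^{-t^2/2}$. Let $g^\circ$ be the nearest point of the cube. Under $\PP_0$, the signs are independent of the record. For any unit vector $x$ determined by the record, Hoeffding's inequality gives $\PP_0(|x^\top Sg^\circ|>t)\le2e^{-t^2/(8\log m)}$. Apply this to the left queries and to the vectors $g'/\|g'\|$, with $t=\rho\sqrt m/8$, and apply Hoeffding's inequality to $\tr S$. The claim is trivial if $t<1$.
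\end{proof}

\begin{lemma}\label{lem:K}
Let $(K,V)$ have the law of $(K_j,V_j)$ at a lock. Let $\PP_1$ refer to the experiment in which $K$ is uniform and independent of $V$. A procedure, which may depend on $V$, makes at most $Q$ queries $u$ to $\Pi_K$. Let $\mathcal T$ be the span of all $u$ and $\Pi_Ku$. If $\mathcal F$ is determined by $V$ and the record, and $\|\Pi_V\Pi_{\mathcal T}\|_F^2\le\beta\le1/2$ on $\mathcal F$, then
\[
\PP(\mathcal F)\le\kappa^{-2Qh}e^{D\beta}\,\PP_1(\mathcal F).
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:K}]
Let $\mathsf V$ be an orthonormal basis of $V$. The span of $h$ independent $N(0,\Sigma)$ vectors in $\R^D$ has density
\[
\varphi_\Sigma(V)=(\det\Sigma)^{-h/2}\det(\mathsf V^\top\Sigma^{-1}\mathsf V)^{-D/2}
\]
with respect to the uniform law \cite{Chi90}. So $d\PP/d\PP_1=\varphi_\Sigma(V)$ with $\Sigma=\Pi_K+\kappa^2\Pi_K^\perp$.

The space $\mathcal T$ is invariant under $\Sigma$ and has dimension at most $2Q$. Let $\Sigma'$ be the restriction of $\Sigma$ to $\mathcal T^\perp$, and let $\mathsf V'$ be an orthonormal basis of $V'=\Pi_{\mathcal T}^\perp V$. On $\mathcal F$,
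\[
\det(\mathsf V^\top\Sigma^{-1}\mathsf V)\ge\det(I-\mathsf V^\top\Pi_{\mathcal T}\mathsf V)\det(\mathsf V'^\top\Sigma'^{-1}\mathsf V').
\]
The first factor on the right is at least $e^{-2\beta}$ and the second is at least $1$. Hence $\varphi_\Sigma(V)\le\kappa^{-2Qh}e^{D\beta}\varphi_{\Sigma'}(V')$, where the last density is taken in $\mathcal T^\perp$. Under $\PP_1$, given $V$ and the record, $K\cap\mathcal T^\perp$ is uniform in $\mathcal T^\perp$. By rotation invariance, $\varphi_{\Sigma'}(V')$ has conditional mean $1$.
\end{proof}

\subsection{Part IV: One lock per batch}
\begin{lemma}\label{lem:hidden}
Suppose that a player uses at most $L-1$ batches and $Q$ query vectors. With probability $1-o(1)$, all its orthonormal right queries $u$ to $B_{2L}$ satisfy $\|\Pi_{V_{2L}}u\|^2\le\Lambda^{-17}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Condition on the player's own randomness. For a lock $j$, let $\mathcal T_j$ be the span of all $u$ and $\Pi_{K_j}u$, over the vectors $u$ submitted so far to that lock. Let $\bar V_j=\Pi_{N_j}^\perp V_j$, so that $E_j$ is the orthogonal sum of $N_j$ and $\bar V_j$. If $u_1,u_2,\dots$ are the right queries to $B_j$, let $\bar u_1,\bar u_2,\dots$ be the Gram-Schmidt orthonormalization of $\Pi_{N_j}^\perp u_1,\Pi_{N_j}^\perp u_2,\dots$.

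A referee applies the following tests, in this order. A test stays in force up to and including the stated batch, or to the end of the game if that batch never occurs.
\begin{itemize}
\item[(T1)] Buffer $j\ge2$, up to batch $j/2$: right queries to $B_j$ and $A_{j+1}$ have $\|\Pi_{V_j}u\|^2\le\Lambda^{-17}$.
\item[(T2)] Lock $j\ge3$, up to batch $(j-1)/2$: right queries to $B_j$ have $\|\Pi_{E_j}u\|^2\le\Lambda^{-4}$.
\item[(T3)] Lock $j\ge3$, up to batch $(j-1)/2$: $\|\Pi_{\bar V_j}\bar u\|^2\le\Lambda^{-17}$ and $\|\Pi_{V_j}\Pi_{\mathcal T_j}\|_F^2\le\Lambda^{-17}$.
\item[(T4)] Lock $j\ge1$, up to batch $(j+1)/2$: right queries to $A_{j+1}$ have $\|\Pi_{V_j}u\|^2\le\Lambda^{-10}$.
\end{itemize}
The matrix $A_{2L+1}$ does not exist and is ignored. At the first failure, the referee halts the game without answering. Test (T1) for node $2L$ is always in force, so it suffices to show that halting has probability $o(1)$.

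To \emph{erase} a matrix means to replace it by a standard Gaussian matrix. We do this through Lemma~\ref{lem:lr}(a), conditionally on all other random objects. Erasing two matrices in turn gives
\begin{equation}\label{erase}
\PP(\mathcal F)\le\exp\big(R^{O(1)}\cdot\text{price}\big)\,\PP_0(\mathcal F)^{1/4},
\end{equation}
where each matrix adds $s+D\beta(\beta+\rho)$ to the price. When we use \eqref{good} below, we first enlarge the event by keeping only those consequences of \eqref{good} that are determined by the records and the objects not being erased.

Both matrices of link $j\ge2$ are tested up to batch $\lfloor j/2\rfloor$. Put $\rho_j=\Lambda^{-8}$ for even links and $\rho_j=\Lambda^{-2}$ for odd links. At these correlations the prices are as follows, up to factors $R^{O(1)}$.
\begin{center}
\begin{tabular}{llccc}
\toprule
link & matrix & $\beta$ & $\rho$ & price\\
\midrule
even & $A$ (leaving a lock) & $\Lambda^{-10}$ & $\Lambda^{-8}$ & $\Lambda^2$\\
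even & $B$ (entering a buffer) & $\Lambda^{-17}$ & $\Lambda^{-8}$ & $1$\\
odd & $A$ (leaving a buffer) & $\Lambda^{-17}$ & $\Lambda^{-2}$ & $\Lambda$\\
odd & $B$ (entering a lock) & $\Lambda^{-4}$ & $\Lambda^{-2}$ & $\Lambda^{14}$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{The signs stay hidden.} Stop the records of link $j\ge2$ at the halt or at batch $\lfloor j/2\rfloor$, whichever comes first. Let $\hat\rho_j$ be the larger of their two correlations with $S_j$. For $\rho_j\le\rho\le4$, consider the event that $\rho<\hat\rho_j\le2\rho$ and all $\|g\|\le2\sqrt m$.

Erase $A_j$ and $B_j$. By the table, the price is $\lesssim D\rho^2/\Lambda^2$. Afterwards neither the game nor the referee depends on $S_j$. Lemma~\ref{lem:lr}(b) and \eqref{erase} bound the probability by
\[
\exp\big(R^{O(1)}D\rho^2/\Lambda^2-D\rho^2/R^{O(1)}\big)\le e^{-\Lambda},
\]
for large $\gamma$. Sum over $j$ and dyadic $\rho$. With probability $1-o(1)$, both \eqref{good} and all the bounds $\hat\rho_j\le\rho_j$ hold.

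We now bound the probability that this event occurs and a given test halts the game. In each case, the matrices that we erase are still being tested at the halt, so the table applies. To bound $\PP_0$ we let the game continue without the referee, since the halted game is an initial part of that game.

\textbf{Case 1: (T1) fails at buffer $j$.} Erase $B_j$ and $A_{j+1}$ at price $\lesssim\Lambda$. The queries are then independent of $V_j$. By (F2), $\PP_0\le Qe^{-\Lambda^3/8}$.

\textbf{Case 2: (T2) fails at lock $j$.} By \eqref{good}, $\|\Pi_{V_j}u\|^2\le4\|F_j^\top u\|^2/(\kappa D)$. By \eqref{sumproj}, the offending query therefore has $D\|\Pi_{N_j}u\|^2>\Lambda^{16}/4$ or $\|F_j^\top u\|^2>\kappa\Lambda^{16}/16$. Erase $B_j$ and $A_{j+1}$ at price $\lesssim\Lambda^{14}$. The queries and $K_j$ are then independent of $(N_j,G_j)$. By (F2), $\PP_0\le\exp(-\Lambda^{16}/R^{O(1)})$.

\textbf{Case 3: (T3) fails at lock $j$.} Here we erase only part of $B_j$. Given the subspaces and signs, $B_j\Pi_{N_j}$ is independent of the restriction $\bar B$ of $B_j$ to $N_j^\perp$. The law of $B_j\Pi_{N_j}$ does not involve $G_j$, and the rows of $\bar B$ have covariance $I-\theta(S_j)_{ii}\Pi_{\bar V_j}$. A procedure that knows $B_j\Pi_{N_j}$ can answer the player by sending $\bar B$ the same left queries and the right queries $\bar u_t$.

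All right queries so far have passed (T2), so $\|\Pi_{N_j}\mathsf U\|_F\lesssim\Lambda^{-2}$. It follows that the $\bar u_t$ are well defined and that $\|\bar u_t-u_t\|\lesssim\Lambda^{-2}$. The new information from $\bar B$ differs from that from $B_j$ by $(I-\mathsf{XX}^\top)B_j(\bar u_t-u_t)$, which has norm $\lesssim\sqrt m\,\Lambda^{-2}$. So the record of $\bar B$ has correlation $\lesssim\Lambda^{-2}$, and it has $s=h$ and $\beta=\Lambda^{-17}$.

Erase $\bar B$ and $A_{j+1}$ at price $\lesssim\Lambda^2$. The vectors $\bar u_t$ and the spaces $\mathcal T_j,K_j$ are then independent of $G_j$. By \eqref{good}, the least singular values of $F_j$ and $\Pi_{N_j}^\perp F_j$ are at least $\sqrt{\kappa D}/4$. Failure thus forces $\|F_j^\top u'\|^2\ge\Lambda^3/R^{O(1)}$, where $u'$ is some $\bar u_t$ or one of at most $2Q$ orthonormal vectors spanning $\mathcal T_j$. By (F2), $\PP_0\le\exp(-\Lambda^3/R^{O(1)})$.

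\textbf{Case 4: (T4) fails at lock $j$.} The offending query is made before batch $(j+1)/2$. At most $(j-1)/2$ batches have been answered, and they all passed (T3). So $\|\Pi_{V_j}\Pi_{\mathcal T_j}\|_F^2\le\Lambda^{-17}$ at that moment. For $j=1$ this holds because $\mathcal T_1=\{0\}$.

Erase $A_{j+1}$ at price $\lesssim\Lambda^2$. Take a union bound over the index of the offending query, and stop the game there. The links are independent of $K_j$ given $V_j$. So Lemma~\ref{lem:K} makes $K_j$ independent of all other objects, at the cost of a factor $\exp(R^{O(1)}+\Lambda^3)$. After both changes, the game depends on $(V_j,N_j)$ only through $E_j$. Given $E_j$, the space $V_j$ is uniform in $E_j$, and $\dim E_j\ge\Lambda^{14}$. By (F2),
\[
\PP_0\le Q\exp\big(R^{O(1)}+\Lambda^3-\Lambda^4/8\big).
\]

In each case, $\log(1/\PP_0)$ exceeds the price by a factor of at least $\Lambda/R^{O(1)}$. For large $\gamma$, \eqref{erase} bounds each case by $e^{-\Lambda}$. There are $O(L)$ tests, so halting has probability $o(1)$.
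\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first remove the weights $P_0$. Replace coordinate $i$ by $\ell m(P_0)_{ii}$ copies, which is an integer number. Let $\mathcal J$ be the map that averages the copies of each coordinate. By Jensen's inequality, $\ell m\,\mathcal J^\top P_0\mathcal J\preceq I$. Define
\[
C=\Big(\frac{\ell m}{40}\,\mathcal J^\top(C_0-20P_0)\mathcal J\Big)\oplus(1).
\]
Its dimension is $n\le9\ell mL$, and $\|C\|=1$ on $\Omega$. Outside $\Omega$ we may replace $C$ by $I$, which changes all probabilities by $o(1)$. A round with $C$ requires one round with $C_0$.

Let $X$ be feasible for $C$, and delete its last row and column. Add a nonnegative diagonal matrix to $\mathcal JX\mathcal J^\top$ to obtain $X_0$ with unit diagonal. This addition does not increase the inner product with $C_0-20P_0\preceq0$. Conversely, every feasible $X_0$ arises by copying rows of its factor. Since $\ip{P_0}{X_0}$ is constant, an $\epsilon$-solution $X$ yields $X_0=\sigma\sigma^\top$ within $40\epsilon n/(\ell m)\le360\epsilon L$ of the minimum of $\mathcal E$.

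Choose $\ell=\lfloor(c_2/(1440\epsilon))^{1/4}\rfloor$, so that $360\epsilon L\le\tau/4$. For suitable $c_0$ and $c_1$, this $\ell$ is large, $(L-1)\ell\ge c_0\epsilon^{-3/4}$, and $n\le(w/\epsilon)^{c_1}$.

Let the algorithm finish by drawing a unit eigenvector $u$ of the trace-one matrix $\xi_{2L}\xi_{2L}^\top$, with probability equal to its eigenvalue. If $\Omega$ holds and $X$ is an $\epsilon$-solution, then $\|\Pi_{V_{2L}}u\|^2$ has conditional mean at least $1/4$, by Lemma~\ref{lem:chain}. It is then at least $1/8$ with probability at least $1/8$.

On the other hand, simulate the algorithm by Lemma~\ref{lem:batch} and submit $u$ as a last right query to $B_{2L}$. By Lemma~\ref{lem:hidden}, $\|\Pi_{V_{2L}}u\|^2\le Q\Lambda^{-17}<1/8$ with probability $1-o(1)$. The algorithm therefore succeeds with probability $o(1)$, which is at most $1/10$ for small $c_0$.
\end{proof}

\section{Extension to the product of Stiefel manifolds}\label{sec:stiefel}
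Theorem~\ref{thm:upper} already covers every block size. The lower bound extends by a tensor product.

\begin{corollary}\label{cor}
For every $d\ge1$, Theorem~\ref{thm:lower} holds for \eqref{sdp} with block size $d$, with the dimension bound $n\le d(dw/\epsilon)^{c_1}$.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor}]
Take $C$ from Theorem~\ref{thm:lower} for width $dw$, and use the cost $C\otimes I_d$. A round of width $w$ with this matrix is a round of width $dw$ with $C$. If $X$ is feasible for block size $d$, then $X'_{ij}=\tr(X_{ij})/d$ is feasible for block size $1$, and $\ip{C\otimes I_d}X=d\ip C{X'}$. Every feasible $X'$ arises in this way, from $X'\otimes I_d$. So an $\epsilon$-solution for $C\otimes I_d$ gives one for $C$.
\end{proof}

The two bounds apply to the same instances. Fix $d$ and take $w=\lceil\epsilon^{-c}\rceil$ with a large constant $c$. The hard instances then have $\log n=O(\log(1/\epsilon))$, so Algorithm~\ref{alg} fits within width $w$ for small $\epsilon$. On these instances it uses $\epsilon^{-3/4}\log^{O(1)}(1/\epsilon)$ rounds, while every algorithm of that width needs $\Omega(\epsilon^{-3/4})$.

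\section{Conclusion \& Future Work}
For methods that use $C$ only through thin products, the worst-case error after $k$ rounds on a diagonally or block-diagonally constrained SDP is of order $n\|C\|k^{-4/3}$ at best. Algorithm~\ref{alg} attains this up to logarithmic factors. The lower bound holds in a dimension polynomial in the width and in $k$. In that regime, no choice of penalty, momentum or negative curvature step that is computed from such products can give ADMM-BM the rate $k^{-2}$.

Two questions remain open. The first is whether the optimal number of rounds can be attained with working width $\tilde O(d/\epsilon)$, the rank of the output. Our width is a much larger polynomial, and we have not tested the algorithm numerically. The second is whether the lower bound persists at width $\sqrt{2n}$ or for sparse cost matrices.

\end{document}
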